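# How Often Must an Online Attacker Look at the Clock?

Claude

*Autonomous unpublished manuscript*

## Abstract

An online attacker with budget $k$ faces a $k$-secretary problem. Practical algorithms for it, such as Virtual+, keep a short reference list and use a single time threshold, while the known asymptotically optimal algorithms use many thresholds. We determine what each threshold is worth. For algorithms that react only to their $m$ thresholds and to items entering a top-$L$ list, with $L\ge k$, the optimal competitive ratio is
$$1-\Theta\Big(1/\sqrt k+\sqrt{\ln^{(m)}k\,/\,L}\Big),$$
where $\ln^{(m)}$ is the $m$-fold logarithm. This holds whether or not numerical values are visible. With the usual top-$k$ list, $\log^*k-O(1)$ thresholds are therefore necessary and sufficient for Kleinberg's ratio $1-O(1/\sqrt k)$. For comparison-based algorithms with that list and fixed $m$, we obtain the sharp ratio $1-(1+o(1))\sqrt{\ln^{(m)}k/(\pi k)}$. We also characterize the optimal comparison-based single-threshold algorithm for every $k$, and show that it beats Virtual+ for $k=2,3,4$.

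## 1 Introduction

Mladenovic et al. (2022) model an attack on streaming data as a $k$-secretary problem: out of $n$ randomly ordered inputs, the attacker irrevocably picks $k$ to corrupt. They advocate *single-threshold* algorithms, propose Virtual+, and ask for an optimal algorithm of this kind.

The existing choices are far from optimal for large budgets. The ratio of Virtual+ tends to $1-1/e$, and Single-Ref (Albers & Ladewig, 2021) loses a fraction $\Omega(k^{-1/3})$ of the optimum (§E). The optimal loss is $\Theta(k^{-1/2})$, which Kleinberg (2005) reaches with about $\log_2k$ phases. How many thresholds does the optimal rate require?

Consider an attacker behind a filter that wakes it only when an input is among the most promising seen so far. Virtual+ works in this way. The attacker faces two difficulties.

1. **Unknown position.** Discarded inputs leave no trace, so it learns its place in the stream only at a threshold.
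2. **Drift.** Between thresholds it can estimate its position by counting wake-ups, but the error accumulates.

**Main Contributions.** We show that drift is the only additional obstacle, and we measure its cost.

- We give an algorithm, Virtual-Clock, that adds one moving pointer to Virtual+. With one threshold it loses $(1+o(1))\sqrt{\ln k/(\pi k)}$. Each further threshold adds one more logarithm.
- We prove matching lower bounds. They are tight up to absolute constants for all parameters, even for algorithms that see values (Theorem 1). The leading constant is sharp for comparison-based algorithms (Theorem 2).
- We solve the comparison-based single-threshold problem for each finite $k$ (Theorem 3). This answers the question of Mladenovic et al. under the formalization of §3.1.

## 2 Background and Preliminaries

**$k$-Secretary Problem.** Items with values $v_1>\dots>v_n\ge0$ arrive in uniformly random order. An algorithm selects a set $S$ of at most $k$ items online. Let $S^*$ be the best $k$ items and let $\mathbb V$ denote total value. The algorithm is *$C$-competitive* if
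$$\mathbb E\,\mathbb V(S)\ge(C-o(1))\,\mathbb V(S^*)\qquad(n\to\infty),$$
uniformly over the values. We call $1-C$ its *loss*. Limits in $k$ are taken after the limit in $n$.

**Relative Ranks.** Let $Y_i$ be the rank of arrival $i$ among the first $i$ arrivals, with rank 1 the best. The $Y_i$ are independent, and $Y_i$ is uniform on $[i]$. The vector $(Y_1,\dots,Y_i)$ is independent of the *set* of the first $i$ items.

Let $X_i$ count the members of $S^*$ in that set. It is hypergeometric, so
$$\text{arrival }i\text{ is in }S^*\iff Y_i\le X_i,\qquad \mathbb E|X_i-ki/n|\le\sqrt{ki/n}.\tag{1}$$

**Iterated Logarithms.** Put $\ell_0=k$ and $\ell_j=\max\{1,\ln\ell_{j-1}\}$. Then $\log^*k=\min\{j:\ell_j=1\}$.

## 3 Online Attacks with Few Thresholds

### 3.1 Thresholds as Clock Readings

An algorithm that counts every arrival can simulate any number of thresholds. To make that number meaningful, we formalize the description of reference-list algorithms given by Mladenovic et al.

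> **Threshold Model.** An algorithm of *depth* $L\ge k$ with $m$ *thresholds* knows $n$ and fixes positions $t_1\le\dots\le t_m$ in advance, deterministically.
>
> - **The reference list $R$** holds the best $L$ items so far. Arrival $i$ is an *update* if it enters $R$, that is, if $Y_i\le L$.
> - **At an update** the algorithm learns $Y_i$ and may select the item. It is not told $i$. A *value-aware* algorithm also learns the item's value, and an *ordinal* one does not.
> - **At a threshold**, just after arrival $t_j$, the algorithm receives a signal.
>
> Nothing else is observed. Memory, computation and randomized decisions are unrestricted.

Write $C^{\rm ord}(k,L,m)\le C^{\rm val}(k,L,m)$ for the suprema of the achievable ratios.

Virtual, Optimistic and Virtual+ have one threshold and depth $k$. Single-Ref has one threshold and depth at most $2k$ (§E). At the other end, the optimal comparison-based algorithm of Chan et al. (2015) has depth $k$ and $k^2$ thresholds.

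### 3.2 Virtual-Clock

An attacker who knew $i$ could select arrival $i$ when $Y_i\le ki/n$. Virtual-Clock replaces $ki/n$ by a pointer $\rho$ that is driven by the updates of $R$.

> **Algorithm 1: Virtual-Clock**
>
> **Inputs:** $0<\alpha_1<\dots<\alpha_m<1$, with thresholds $t_j=\lfloor\alpha_jn\rfloor$.
>
> **Sampling phase:** select nothing up to $t_1$.
>
> **Selection phase:** at threshold $j$, set $\rho\leftarrow k\alpha_j$. At an update of rank $y$:
> 1. if $y\le\rho$ and $|S|<k$, select the item;
> 2. set $\rho\leftarrow(1+1/L)\,\rho$.

For $m\le\log^*k$ we use
$$\alpha_j=1/\ell_{j-1}\quad(j<m),\qquad\alpha_m=1/\sqrt{\ell_{m-1}}.\tag{2}$$
If $m>\log^*k$, we use only $\log^*k$ thresholds.

**Competitive ratio of Virtual-Clock.** Algorithm 1 attains the guarantees in both of the following theorems.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $L\ge k\ge2$ and $m\ge1$,*
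$$c\Big(\frac1{\sqrt k}+\sqrt{\frac{\ell_m}L}\Big)\le1-C^{\rm val}(k,L,m)\le1-C^{\rm ord}(k,L,m)\le\frac7{\sqrt k}+\sqrt{\frac{\ell_m}L}.$$

At depth $O(k)$, loss $O(1/\sqrt k)$ is thus achievable exactly when $m\ge\log^*k-O(1)$. With one threshold, it is achievable exactly when $L=\Omega(k\ln k)$.

**Theorem 2.** *Fix $m$ and let $k\to\infty$ with $k\le L=o(k\ell_m)$. Then*
$$1-C^{\rm ord}(k,L,m)=(1+o(1))\sqrt{\frac{\ell_m}{\pi L}}.$$

The proofs are in §A–§C. The idea is that a stretch $(an,bn)$ without thresholds leaves a relative uncertainty of about $\sqrt{\ln(b/a)/L}$ in the position. This uncertainty affects a fraction of order $b$ of the optimal items. Balancing $b^2\ln(b/a)$ across consecutive stretches produces a tower of exponentials.

The guarantee also applies to transfer attacks. Our proof bounds the expected fraction of $S^*$ that is missed. If Algorithm 1 runs on surrogate losses, then against any target its expected fool rate is at least that of attacking the offline surrogate top $k$, minus this fraction.

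**Connection to Prior Work.** Scaling the capacity with the elapsed fraction of the stream is the rule of Kesselheim et al. (2014). The pointer is the Recordinality estimator of Helmi et al. (2012), restarted at each threshold. The Poisson law of updates appears in Bérczi et al. (2025). Our contribution is the trade-off between thresholds, depth and competitive ratio, including the proof that no other use of the list does asymptotically better.

## 4 The Optimal Single-Threshold Algorithm

### 4.1 An Exact Recursion

Fix $\alpha\in(0,1)$. Let $\Gamma_N$ be a sum of $N$ independent standard exponentials, and put $T_N=\alpha e^{\Gamma_N/L}$. Define
$$p(N,y)=\mathbb P\big(T_N\le1,\ \mathrm{Bin}(k,T_N)\ge y\big).$$
This is the limiting chance that the $N$-th update after the threshold occurs and lies in $S^*$, given that its rank is $y$. Set $U_N(0)=0$ and, for $s\ge1$,
$$U_N(s)=\frac1L\sum_{y=1}^L\max\{p(N,y)+U_{N+1}(s-1),\ U_{N+1}(s)\},\qquad\lim_{N\to\infty}U_N(s)=0.\tag{3}$$

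**Theorem 3.** *For all $L\ge k\ge1$,*
$$C^{\rm ord}(k,L,1)=\sup_{0<\alpha<1}U_1(k)/k.$$
*For a given $\alpha$, the following rule has ratio $U_1(k)/k$. Sample up to $\lfloor\alpha n\rfloor$. Then, with $s\ge1$ selections left, select the $N$-th update if its rank $y$ satisfies $p(N,y)\ge U_{N+1}(s)-U_{N+1}(s-1)$.*

### 4.2 Results for Small Budgets

One extra bit of state already improves on Virtual+. Take $L=k$ and run Virtual+, but *skip the first update after the threshold if it enters $R$ in last place*. The table compares this rule, evaluated in §D, with the optimized ratios reported by Mladenovic et al.

| $k$ | 2 | 3 | 4 |
|---|---|---|---|
| Virtual+ | .4273 | .4575 | .4769 |
| With one skip | **.4319** | **.4707** | **.4856** |

We check in §D that their formula is exact, so these are strict improvements.

## 5 Conclusion

The reference list of Virtual+ is itself an accurate clock. Each additional threshold puts one more logarithm into the cost of its drift, and after $\log^*k$ thresholds that cost no longer affects the rate. We leave open the sharp constant for value-aware algorithms and the effect of choosing thresholds adaptively.

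## A Proof of the Competitive Ratio of Virtual-Clock

**The update process.** Extend the independent sequence $(Y_i)$ beyond $n$. Suppose $t\ge L$ and $t/n\to a>0$. Let $\tau_N$ and $J_N$ be the position and rank of the $N$-th update after $t$, with $\tau_0=t$.

Positions $i>t$ are updates independently with probability $L/i$, and the rank of an update is uniform on $[L]$ whatever its position. Hence the $J_N$ are i.i.d. uniform, and the families $(Y_i)_{i\le t}$, $(J_N)$ and $(\tau_N)$ are independent. By the Poisson limit theorem, the number of updates in $(t,xn]$ converges in law to $\mathrm{Poi}(L\ln(x/a))$. Equivalently,
$$\tau_N/n\Rightarrow T_N:=a\,e^{\Gamma_N/L}.\tag{4}$$

Let $D=k-|S\cap S^*|$. The next reduction is standard (Buchbinder et al., 2014; Albers & Ladewig, 2021).

**Lemma 1.** *For each $n$, the worst-case ratio of an ordinal algorithm is at most $1-\mathbb ED/k$. Equality holds if, after every history, the ranks it would select form an initial segment of $[L]$.*

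*Proof.* For the bound, take values near 1 on $S^*$ and near 0 elsewhere.

Under the extra hypothesis, $q_i(y)=\mathbb P(\text{select }i\mid Y_i=y)$ is nonincreasing in $y$. The relative order of the first $i-1$ items is independent of their set and of the $i$-th item. So the $j$-th best item is selected with probability
$$\pi_j=\frac1n\sum_i\mathbb E\,q_i(1+B_{i,j}),$$
where $B_{i,j}$ counts how many of $j-1$ marked items appear among $i-1$ items drawn from $n-1$. This count increases stochastically with $j$, so $\pi_j$ is nonincreasing. Chebyshev's sum inequality gives $\mathbb E\mathbb V(S)\ge\frac1k\big(\sum_{j\le k}\pi_j\big)\mathbb V(S^*)$. ∎

Algorithm 1 satisfies the hypothesis, so it suffices to bound $\mathbb ED$.

**From missed items to pointer error.** Let $\rho_i$ be the pointer just before arrival $i$, and put $A=\{i>t_1:Y_i\le\min(\rho_i,L)\}$. The algorithm selects the members of $A$ until it has $k$. Therefore
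$$D\le|S^*\setminus A|+(|A|-k)^+\le|S^*\setminus A|+|A\setminus S^*|.$$
The rank $Y_i$ is independent of $(\rho_i,X_i)$, and $X_i\le L$. By (1), an arrival $i>t_1$ lies in exactly one of $A$ and $S^*$ with probability at most $(\mathbb E|\rho_i-X_i|+1)/i$. Summing over $i$ and using (1) again,
$$\frac{\mathbb ED}k\le\frac{t_1}n+\frac2{\sqrt k}+\frac{\ln(n/t_1)}k+\frac1n\sum_{i>t_1}\mathbb E\Big|\frac{n\rho_i}{ki}-1\Big|.$$

**The pointer error.** Let $\Pi$ be a Poisson process of rate $L$, and define
$$W(u)=e^{-u}(1+1/L)^{\Pi(u)},\qquad w(u)=\mathbb E|W(u)-1|.$$
Then $W$ is a martingale with mean 1 and variance $e^{u/L}-1$. So $w$ is nondecreasing, and $w(u)\le\sqrt{2u/L}$ for $u\le L$.

Put $\alpha_{m+1}=1$. If $i/n\to x\in(\alpha_j,\alpha_{j+1})$, then $n\rho_i/(ki)\Rightarrow W(\ln(x/\alpha_j))$. These variables have second moments at most $\prod_{t_j<i'\le n}(1+3/i')$, which is bounded in $n$. By uniform integrability and dominated convergence, the loss is at most
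$$\alpha_1+\frac2{\sqrt k}+\frac{\ln(1/\alpha_1)}k+\sum_{j=1}^m\alpha_{j+1}\,w\big(\ln(1/\alpha_j)\big).\tag{5}$$

**Choice of thresholds.** We may assume $m\le\log^*k$, since $\ell_m=1$ from then on. Use (2). The first three terms of (5) total at most $4/\sqrt k$. The summands are bounded as follows.

- For $j\le m-2$, the summand is at most $\sqrt{2/(\ell_jL)}$. Since $\ell_{m-2}>e$, $\ell_{m-3}>e^e$ and so on, these total at most $\sqrt{2/L}$.
- For $j=m-1$, it is at most $\ell_{m-1}^{-1/2}\sqrt{2\ell_{m-1}/L}=\sqrt{2/L}$.
- For $j=m$, it is at most $w(\ell_m/2)$.

The loss is thus at most $7/\sqrt k+w(\ell_m/2)$. This gives the upper bound of Theorem 1.

For Theorem 2 take $u=\ell_m/2$, so that $Lu\to\infty$ and $u/L\to0$. We have
$$\ln W(u)=(\Pi(u)-Lu)\ln(1+1/L)+O(u/L).$$
Hence $\sqrt{L/u}\,(W(u)-1)$ converges in law to a standard normal $Z$, with bounded second moments. Since $\mathbb E|Z|=\sqrt{2/\pi}$, we get $w(u)\sim\sqrt{\ell_m/(\pi L)}$. The term $7/\sqrt k$ is negligible because $L=o(k\ell_m)$. ∎

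## B Lower Bound for Ordinal Algorithms

Call $(a,b)\subset(0,1)$, with $a>0$, *silent* for an algorithm if $(an,bn)$ contains no threshold for infinitely many $n$. We then restrict attention to those $n$.

**Lemma 2.** *Suppose $\ell_m>1$, $u>0$ and $4ue^{2u}\le\ell_{m-1}$. Every algorithm with $m$ thresholds has a silent interval $(a,b)$ for which $h=\ln(b/a)$ satisfies*
$$b^2h=u,\qquad u\le h\le k/4.$$
*If $m$ is fixed and $ue^{2u}=o(\ell_{m-1})$ as $k\to\infty$, then also $h=o(k)$.*

*Proof.* Set $b_0=1$, $h_j=u/b_j^2$ and $b_{j+1}=b_je^{-h_j}$. The $m+1$ intervals $(b_{j+1},b_j)$, for $0\le j\le m$, are disjoint, so one of them is silent.

The $h_j$ increase from $h_0=u$, and $4h_{j+1}=4h_je^{2h_j}\le e^{4h_j}$. Starting from $4h_1\le\ell_{m-1}$, induction gives $4h_j\le\ell_{m-j}$ for $1\le j\le m$. In particular $4h_m\le k$. If $h_1=o(\ell_{m-1})$, the same induction gives $h_j=o(\ell_{m-j})$. ∎

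**What the algorithm knows.** Fix a silent $(a,b)$ and an integer $N\ge0$. Put
$$t=\lfloor an\rfloor,\qquad\tau=\tau_N,\qquad\mathcal E=\{\tau<bn\},$$
$$\xi=(Y_1,\dots,Y_t,\ J_1,\dots,J_N,\ \text{random seed}).$$
We use two facts.

- **(i)** On $\mathcal E$, the sequence of ranks and signals received up to arrival $\tau$ is a function of $\xi$. For $N=0$ this needs no silence.
- **(ii)** $\xi$ is independent of the pair formed by $\tau$ and the set of the first $\min(\tau,n)$ items.

For (ii), note that an event $\{\xi\in B,\ \tau=i\}$ depends only on $Y_1,\dots,Y_i$ and the seed. It is therefore independent of the set of the first $i$ items. Also, $\xi$ and $\tau$ are independent by §A.

**Proof of the lower bound in Theorem 2.** On $\mathcal E$, an ordinal algorithm has made some number $s(\xi)$ of selections by time $\tau$. If $s<X_\tau$, it has rejected at least $X_\tau-s$ members of $S^*$. If $s>X_\tau$, it has spent at least $s-X_\tau$ selections outside $S^*$. In both cases $D\ge|s-X_\tau|$. By (1) and (ii),
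$$\frac{\mathbb ED}k\ge\min_{\zeta\in[0,1]}\mathbb E\big[|\zeta-\tau/n|;\,\mathcal E\big]-\frac1{\sqrt k}.$$
The expectation is 1-Lipschitz in $\zeta$, so the minimum passes to the limit in (4). By Lemma 1, a $C$-competitive algorithm satisfies
$$1-C\ge\min_\zeta\mathbb E\big[|\zeta-T_N|;\,T_N<b\big]-\frac1{\sqrt k}.\tag{6}$$

Fix $\delta\in(0,1)$ and apply Lemma 2 with $u=(1-\delta)\ell_m/2$. Then $h\to\infty$ and $h=o(L)$. Choose
$$N=\lfloor L(h-\delta)\rfloor,\qquad\sigma=\sqrt N/L,\qquad\bar T=ae^{N/L}.$$
We have $\sigma\sim\sqrt{h/L}\to0$ and $\bar T\sim be^{-\delta}$, so $\sigma\bar T\sim e^{-\delta}\sqrt{u/L}$. The central limit theorem gives $(T_N-\bar T)/(\sigma\bar T)\Rightarrow Z$ and $\mathbb P(T_N<b)\to1$.

Weak convergence is uniform over uniformly bounded 1-Lipschitz functions. So, for every fixed $\Lambda$, the minimum in (6) is at least
$$\sigma\bar T\Big(\inf_{\zeta\in\mathbb R}\mathbb E\min\{|\zeta-Z|,\Lambda\}-o(1)\Big).$$
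The infimum is attained at $\zeta=0$, because $Z$ is symmetric and unimodal. Letting $\Lambda\to\infty$ gives
$$1-C\ge(1-o(1))\,e^{-\delta}\sqrt{\frac{(1-\delta)\ell_m}{\pi L}}.$$
The $o(1)$ is uniform over algorithms, since only $m+1$ intervals can occur. Now let $\delta\to0$. ∎

## C Lower Bound for Value-Aware Algorithms

We use three levels of value, as in the usual $\Omega(1/\sqrt k)$ argument (see Gupta & Singla, 2020). The new point is to make one instance a dilation of the other. Telling them apart then requires knowing the time.

For an integer $1\le d\le k/2$, let
$$(k_0,d_0)=(k-d,\ d),\qquad(k_1,d_1)=\big(k,\ \lfloor dk/(k-d)\rfloor\big).$$
For $\theta\in\{0,1\}$, given $T_N<b$, let $H_\theta\sim\mathrm{Bin}(k_\theta,T_N)$ and $M_\theta\sim\mathrm{Bin}(d_\theta,T_N)$ be conditionally independent. Define
$$P_\theta(x,y)=\mathbb P(T_N<b,\ H_\theta=x,\ M_\theta=y),\qquad\Phi=\sum_{x,y}y\,\min\{P_0(x,y),P_1(x,y)\}.$$

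**Lemma 3.** *Suppose $(a,b)$ is silent for a $C$-competitive value-aware algorithm, or $N=0$. Then $1-C\ge\Phi/(4k)$.*

*Proof.* Instance $\theta$ has $k_\theta$ items of level 2, $d_\theta$ items of level 1, and all others of level 0.

We separate ties with Lemma 2.4 of Gravin et al. (2023), rescaled. It provides a random vector $1/n\ge z_1>\dots>z_n>0$ such that any two subvectors of equal length are within total variation distance $1/n$. The value of the $j$-th best item is its level plus $z_j$. This changes total values by at most $k/n$.

On $\mathcal E$, the variable $\xi$ determines the number $\nu$ of updates up to $\tau$. It also determines their relative order, because a new update beats every item that has left $R$. Given the arrival order, the perturbations of these updates form a subvector of $z$ of length $\nu$. Replace that subvector by $(z_1,\dots,z_\nu)$ in the input shown to the algorithm. This changes all probabilities below by at most $1/n$.

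Let $H$ and $M$ count the items of levels 2 and 1 among the first $\tau$. If $H+M\le k$, these items occupy the top $H+M$ places of $R$ at time $\tau$. Then $(\xi,H,M)$ determines the level of every update so far. The number of level-1 items selected by time $\tau$ is therefore a function $G(\xi,z,H,M)\in[0,M]$, and this function is the same in both instances.

By (ii), $(\xi,z)$ is independent of $(\tau,H,M)$. Put $g(x,y)=\mathbb E\,G(\xi,z,x,y)$. By (4), the probability of $\mathcal E\cap\{H=x,M=y\}$ in instance $\theta$ tends to $P_\theta(x,y)$.

In instance 0, each rejected level-1 item costs one unit against the optimum. In instance 1, each selected level-1 item costs one unit. The two expected regrets thus sum to at least
$$\sum_{x+y\le k}\big[P_0(x,y)\,(y-g(x,y))+P_1(x,y)\,g(x,y)\big]-o(1)\ \ge\ \Phi-o(1).$$
Here we used that $P_0$ vanishes when $x+y>k$. Each regret is at most $2k(1-C)+o(1)$. ∎

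It remains to bound $\Phi$ in two ways. Below, $c$ denotes positive absolute constants.

**The term $1/\sqrt k$.** This is Kleinberg's bound, which we recover for completeness. Take $N=0$, $a=1/4$, $b=1$ and $d=\lceil\sqrt k/2\rceil$. For large $k$ we have $d_1=d$, and so
$$\Phi=\frac d4\sum_x\min\big\{\mathbb P(\mathrm{Bin}(k-d,\tfrac14)=x),\ \mathbb P(\mathrm{Bin}(k,\tfrac14)=x)\big\}.$$
The sum has a positive limit by the local central limit theorem. For each fixed $k\ge2$, the term $(x,y)=(0,1)$ of $\Phi$ is positive. Hence $\Phi\ge c\sqrt k$ for all $k\ge2$.

**The term $\sqrt{\ell_m/L}$.** Let $u=\ell_m/4$ and let $K$ be a large absolute constant. We may assume $u\ge16$ and $k\sqrt{u/L}\ge K$. Otherwise $\sqrt{u/L}=O(1/\sqrt k)$, and the previous bound suffices.

Lemma 2 applies, because $4ue^{2u}\le e^{4u}=\ell_{m-1}$. For its silent interval, set
$$N=\lfloor L(h-7)\rfloor,\qquad\sigma=\frac{\sqrt N}L,\qquad d=\Big\lfloor\frac{\sigma k}{20}\Big\rfloor,\qquad\eta=\ln\frac k{k-d}.$$
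Since $Lh/2\le N\le Lh$, we have $\sigma\le1/2$ and $\sigma b\ge\sqrt{u/(2L)}$. In particular $\sigma k\ge K/\sqrt2\ge20$. It follows that
$$db\ge\frac k{40}\sqrt{\frac u{2L}},\qquad\eta\le\frac{2d}k\le\frac\sigma{10}.\tag{7}$$

We couple the experiments defining $P_0$ and $P_1$. Write $T^{(0)}$ and $T^{(1)}$ for their copies of $T_N$.

1. The density of $\Gamma_N$ is unimodal, and it is at most $1/\sqrt N$ by Stirling's formula. Shifting it by $L\eta$ changes it by at most $L\eta/\sqrt N\le1/10$ in total variation. So we can arrange $T^{(0)}=e^\eta T^{(1)}$, except with probability $1/10$.

2. By Chebyshev's inequality, $|\Gamma_N-N|\le4\sqrt N$ except with probability $1/16$. On this event $be^{-10}\le T^{(1)}\le be^{-5}$. Together with step 1, this gives $T^{(0)}\le2T^{(1)}<b$.

3. Condition on times satisfying steps 1 and 2. Then $H_0$ and $H_1$ have the same mean, and the means of $M_0$ and $M_1$ differ by at most $T^{(1)}$. We use $d_{TV}(\mathrm{Bin}(r,q),\mathrm{Poi}(rq))\le q$ (Barbour & Hall, 1984) and $d_{TV}(\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda'))\le|\lambda-\lambda'|$. They let us arrange $(H_0,M_0)=(H_1,M_1)$, except with probability $7T^{(1)}<1/20$.

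4. Under the same conditioning, $M_0$ is binomial with mean at least $dbe^{-10}$. So $M_0\ge dbe^{-10}/2$, except with probability $4e^{10}/(db)$. By (7), this is at most $1/4$ when $K$ is large.

All four steps succeed with probability more than $1/2$. Therefore
$$\Phi\ge dbe^{-10}/4\ge ck\sqrt{\ell_m/L}.$$
With Lemma 3, the two bounds on $\Phi$ complete the proof of Theorem 1. ∎

## D Proof of Theorem 3

Pass to a subsequence along which $t_1/n\to\alpha\in[0,1]$.

**After the threshold.** Suppose $0<\alpha<1$ and take $t=t_1$. The decision $\chi_N\in\{0,1\}$ on the $N$-th later update is a function of $Y_1,\dots,Y_t,J_1,\dots,J_N$ and the seed. Set $\chi_N=0$ for $N>n-t$. Then $\sum_N\chi_N\le k$. By (ii), the expected number of members of $S^*$ selected after $t$ is
$$\mathbb E\sum_N\chi_N\,p_n(N,J_N),\qquad p_n(N,y)=\mathbb P(\tau_N\le n,\ X_{\tau_N}\ge y).$$
By (4), $p_n\to p$ pointwise. A union bound over sets of $N$ positions gives $p_n(N,y)\le(L\ln(n/t))^N/N!$. Hence $\sum_N\max_y|p_n-p|\to0$, and we may replace $p_n$ by $p$ uniformly over algorithms.

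The task is now to choose online at most $k$ of the independent rewards $p(N,J_N)$. The sample and the seed are independent of these rewards, and $\sum_N\max_yp(N,y)<\infty$. Backward induction on finite truncations, followed by a limit, gives (3), the optimal value $U_1(k)$ and the stated rule. Since $p(N,y)$ is nonincreasing in $y$, Lemma 1 shows that this rule has ratio $U_1(k)/k$.

**Before the threshold, and the endpoints.** Fix $a\in(0,1)$, with $a<\alpha$ if $\alpha>0$. Consider the window $(an,t_1]$ if $\alpha>0$, and the window $(an,n]$ if $\alpha=0$. For large $n$, no signal arrives inside this window before a decision in it. The argument above therefore applies, with $t=\lfloor an\rfloor$, as an upper bound on the gain in the window.

Here $T_N=ae^{\Gamma_N/L}$ has density $(L/x)\,\mathbb P(\mathrm{Poi}(L\ln(x/a))=N-1)$. Up to $o(1)$, the expected number of members of $S^*$ selected in the window is at most
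$$k\max_Np(N,1)\le k^2\max_N\mathbb E[T_N;\,T_N\le1]\le k^2L\int_a^1\max_j\mathbb P\big(\mathrm{Poi}(L\ln(x/a))=j\big)\,dx.$$
This tends to 0 as $a\to0$, by dominated convergence. The first $an$ arrivals contribute at most $ka$.

So selections before the threshold gain nothing in the limit, and $\alpha=0$ gives ratio 0. The case $\alpha=1$ also gives ratio 0, because the expected number of members of $S^*$ after $t_1$ tends to 0. ∎

**Computation for small $k$.** Let $L=k\ge2$ and $\lambda=\ln(1/\alpha)$. Integrating against the gamma density gives $p(1,k)=k\lambda\alpha^k$ and
$$\mu_N:=\frac1k\sum_yp(N,y)=\mathbb E[T_N;\,T_N\le1]=\alpha\Big(\frac k{k-1}\Big)^N\,\mathbb P\big(\mathrm{Poi}((k-1)\lambda)\ge N\big).$$
Virtual+ selects the first $k$ updates after the threshold, so its ratio is exactly
$$\frac1k\sum_{N\le k}\mu_N=\int_\alpha^1\mathbb P\big(\mathrm{Poi}(k\ln(x/\alpha))<k\big)\,dx.\tag{8}$$
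This is the function maximized in Theorem 1 of Mladenovic et al.

With probability $1/k$, the skip rule trades $p(1,k)$ for $\mu_{k+1}$. By Lemma 1 its ratio is
$$\frac1k\sum_{N\le k}\mu_N+\frac{\mu_{k+1}-k\lambda\alpha^k}{k^2}.$$

| $k$ | $\alpha$ | $\sum_{N\le k}\mu_N$ | $\mu_{k+1}$ | $k\lambda\alpha^k$ | ratio |
|---|---|---|---|---|---|
| 2 | 3/10 | 0.8266 | 0.2913 | 0.2167 | 0.4319 |
| 3 | 1/3 | 1.3516 | 0.3039 | 0.1221 | 0.4707 |
| 4 | 1/3 | 1.8729 | 0.3324 | 0.0543 | 0.4856 |

## E Classical Algorithms in the Threshold Model

The ranks of successive updates let an algorithm track every item in $R$.

**Virtual and Virtual+.** Virtual (Babaioff et al., 2007) and Virtual+ react only to the current top $k$, so they have depth $k$. As $k\to\infty$, (8) tends to $\min\{1,e\alpha\}-\alpha$. Its maximum is the known limit $1-1/e$ (Bérczi et al., 2025; Ortiz-Angel & Soto, 2026).

**Optimistic.** After $s$ selections, Optimistic (Babaioff et al., 2007) compares with the $(k-s)$-th best sampled item. Every later item beating this reference was selected, so its current rank is at most $k$.

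**Single-Ref.** This rule selects the first $k$ items that beat the $r$-th best sampled item, where $r\le k$. After $s<k$ selections the reference has rank $r+s<2k$.

Its loss is $\Omega(k^{-1/3})$ for all parameter choices. If the sampling fraction $\alpha$ is at least $k^{-1/3}$, the sample alone loses that much. The case $\alpha=0$ is covered by §D.

Otherwise, let $Q$ count the later items that beat the reference. In the limit, $Q$ is negative binomial with mean $\mu=r(1-\alpha)/\alpha$ and variance $\mu/\alpha$. If $\mu\le k/2$, then $\mathbb ED\ge k/2$. If not, the variance is at least $k^{4/3}/2$. A log-concave law on the integers has all atoms $O(\mathrm{Var}^{-1/2})$ (Bobkov et al., 2022). So for large $k$ and a small constant $c$, we have $|Q-k|\ge\Delta:=ck^{2/3}$ with probability at least $1/2$.

When $Q\le k-\Delta$, we have $D\ge\Delta$. When $Q\ge k+\Delta$, the selection is a uniform $k$-subset of these $Q$ items, so $D$ has conditional mean at least $k-k^2/Q\ge\Delta/2$. Lemma 1 gives the claim.

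## F Related Work

**Rules that count.** Stein et al. (2003) study the single-choice heuristic that takes the $j$-th record. Janson (2019) analyzes hiring strategies whose rank cutoff depends on the number already hired. Those works evaluate given families of rules, whereas we optimize over all uses of the update sequence.

**Other limited resources.** Qiao & Zhang (2025) reach $1-O(1/\sqrt k)$ with $O(\log k)$ words of memory, using full knowledge of the position in the stream. We allow unlimited memory and restrict that knowledge. Our balancing of phases resembles the choice of grids in batched bandits (Perchet et al., 2016), where the scarce resource is feedback.
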